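\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\adj}{\tilde{\mathbf{A}}}
\newcommand{\lap}{\tilde{\mathbf{L}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}
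\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\title{Smooth Updates, Rough Embeddings: Sharp Limits of $L$-hop Structure-aware Embedding Evolution on Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-enhanced optimizers such as SEvo (Xu et al., NeurIPS 2024) smooth every update over a graph in order to obtain a smoother embedding. Their smoothness guarantee concerns one step. We determine how far it extends to the trained embedding, for gradient descent with decoupled weight decay on convex losses. We consider all memoryless update transformations, linear or not, that treat connected components separately and preserve perfectly smooth updates. Apart from transformations that erase all roughness, only the exact Laplacian resolvent never gives a rougher embedding than normal training. If an $L$-hop transformation shrinks some update by a factor $\kappa$, then on some problem it increases the Dirichlet energy of the trained embedding by a factor arbitrarily close to, or above, a number $\rho_L(\kappa)>1$. This number solves an explicit equation between two elliptic integrals. For every odd $L$, a polynomial filter with the cost and convergence guarantee of SEvo attains it exactly. For fixed odd $L$ and $\kappa\to\infty$, the optimum is asymptotic to $\kappa/(4(L+1)^2)$, whereas the factor for SEvo is at least $\kappa/(8(L+1))$. For the default SEvo filter it exceeds $6.4$.
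\end{abstract}

\section{Introduction}

Related items in a recommender system are expected to have similar embeddings. Xu et al.~\cite{xu} proposed to encourage this inside the optimizer. Their method, Structure-aware Embedding Evolution (SEvo), replaces each variation $\G$ of the embedding by
\begin{equation}\label{eq-sevo}
\hat\psi(\G;\beta)=\frac{1-\beta}{1-\beta^{L+1}}\sum_{l=0}^{L}\beta^l\adj^l\G ,
\end{equation}
where $\adj$ is the normalized adjacency matrix. This is an $L$-hop substitute for the resolvent
\begin{equation}\label{eq-exact}
\psi^*(\G;\beta)=\Big(\I+\frac{\beta}{1-\beta}\lap\Big)^{-1}\G,\qquad \lap=\I-\adj ,
\end{equation}
which is too expensive to apply at every step. They prove that $\hat\psi$ never makes a variation rougher, that it keeps a descent direction, and that gradient descent with it converges at the rate $\mathcal O(1/((1-\beta)T))$.

The purpose of the method, however, is a smoother \emph{embedding}, and here the evidence in~\cite{xu} is empirical. The natural improvement of the theory would be a guarantee that the trained embedding is at least as smooth as the one obtained without SEvo. This does not follow from the one-step property. Filtering an update changes all later gradients, and the optimizer may compensate for a suppressed frequency by using much more of another.

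In this work, we measure the worst-case ratio between the roughness of the two trained embeddings, and we find its least possible value. The setting is gradient descent with decoupled weight decay on convex losses. The transformations are memoryless, act separately on connected components, and preserve perfectly smooth variations. They may be nonlinear and may be tailored to the graph.

Our contributions in this setting are as follows.
\textbf{1)} The ratio is one only for the resolvent~\eqref{eq-exact} and for transformations that erase all roughness. Thus a property of the trained embedding singles out the regularization framework behind SEvo.
\textbf{2)} For odd $L$, the ratio of~\eqref{eq-sevo} is at least $\kappa/(8(L+1))$, where $\kappa=(1+\beta)/(1-\beta)$. The same loss of smoothness occurs without weight decay, for least squares on a three-node path.
\textbf{3)} We prove a lower bound $\rho_L(\kappa)$ for every $L$-hop transformation that attenuates some variation by $\kappa$. For odd $L$, including the default $L=3$, we construct a polynomial filter that attains it exactly.
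\textbf{4)} For $\kappa\ge3$ and $\varepsilon\le1/2$, it follows that $\Theta(\sqrt\kappa\log(1/\varepsilon))$ hops are necessary and sufficient for a ratio of $1+\varepsilon$. SEvo with odd $L$ needs $\Omega(\kappa)$ hops.

\section{Smoothness of the Trained Embedding}

We first define the two quantities to be traded against each other. Section~\ref{sec-never} treats the resolvent and SEvo, and Section~\ref{sec-opt} gives the optimal trade-off. All proofs are in Appendix~\ref{sec-proofs}.

\subsection{Preliminaries}

\textbf{Notations and terminology.}
Graphs are finite and undirected, with nonnegative weights and no isolated nodes. The spectrum of $\lap$ lies in $[0,2]$, and it contains $2$ if the graph is bipartite. Embeddings and variations belong to $\mathbb R^{n\times d}$ for a fixed $d\ge1$, with the Frobenius inner product and norm. Roughness is measured by the Dirichlet energy $\J(\X)=\langle\X,\lap\X\rangle$, written $\J_{smoothness}$ in~\cite{xu}. As in that paper, $\psi$ is \emph{structure-aware} if $\J(\psi(\G))\le\J(\G)$ for all $\G$, and \emph{direction-aware} if $\langle\psi(\G),\G\rangle>0$ for all $\G\neq\mathbf 0$.

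\begin{definition}[Transformation]\label{def-psi}
A transformation $\psi$ assigns to each graph a Borel map $\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ such that:
\begin{itemize}
\item[(a)] on a disjoint union of graphs, $\psi$ acts on each part as it does on that part alone;
\item[(b)] $\psi(\G)=\G$ whenever $\J(\G)=0$.
\end{itemize}
For $L\ge1$, it is $L$-hop if, on each graph, row $i$ of $\psi(\G)$ depends only on the rows of $\G$ within distance $L$ of node $i$.
\end{definition}

Condition (b) fixes the scale, since otherwise one could lower $\J$ by shrinking everything. Both $\hat\psi$ and $\psi^*$ are transformations. The $L$-hop class contains every polynomial filter $p(\lap)$ with $\deg p\le L$ and $p(0)=1$, and every $L$-layer message-passing network that satisfies (b). The rule at a node may depend on the structure of its whole component.

\textbf{Training.}
As recommended in~\cite{xu}, weight decay is kept outside the transformation:
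\begin{equation}\label{eq-train}
\E_{t+1}=(1-\eta\lambda)\E_t+\eta\,\psi\big(-\nabla\loss(\E_t)\big),\qquad \E_0=\mathbf 0 .
\end{equation}
A loss $\loss$ is \emph{admissible} if it is convex, bounded below, and has a Lipschitz gradient. For $\lambda>0$ and small $\eta$, normal training ($\psi=\mathrm{id}$) converges to
\[
\E^{\mathrm{nor}}=\operatorname*{argmin}_{\E}\ \loss(\E)+\tfrac\lambda2\|\E\|^2 .
\]

\begin{definition}[Roughness ratio and attenuation]
The roughness ratio $\RR(\psi)$ is the least $\rho\ge1$ such that
\[
\J\big(\lim_{t\to\infty}\E_t\big)\le\rho\,\J(\E^{\mathrm{nor}})
\]
for all graphs, admissible losses and $\eta,\lambda>0$ for which \eqref{eq-train} converges. It is $\infty$ if there is no such $\rho$. The attenuation $\KK(\psi)$ is the supremum of $\|\G\|/\|\psi(\G)\|$ over all graphs and all $\G\ne\mathbf 0$.
\end{definition}

Attenuation expresses the strength parameter $\beta$ without reference to a particular formula. For $\psi^*$, and for $\hat\psi$ with odd $L$, it equals
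\[
\kappa=\frac{1+\beta}{1-\beta}.
\]
Both filters have their eigenvalues in $[1/\kappa,1]$, and both divide the roughest mode of a bipartite graph by $\kappa$. Some requirement on strength is needed, because the identity has ratio one.

\subsection{Transformations That Never Increase Roughness}\label{sec-never}

With the resolvent, a limit of \eqref{eq-train} minimizes $\loss+\frac\lambda2\|\cdot\|^2+\frac{\lambda\beta}{2(1-\beta)}\J$. It is therefore at least as smooth as $\E^{\mathrm{nor}}$. Our first result is the converse. Call $\psi$ \emph{collapsing} if $\J(\psi(\G))=0$ for every graph and every $\G$.

\begin{theorem}\label{thm-rigid}
A non-collapsing transformation satisfies $\RR(\psi)=1$ if and only if $\psi=\psi^*(\cdot\,;\beta)$ for one $\beta\in[0,1)$ that is independent of the graph and the input.
\end{theorem}

Neither linearity nor continuity is assumed. In particular, truncating the resolvent must lose the guarantee. For SEvo the loss can be large.

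\begin{theorem}\label{thm-sevo}
Let $L$ be odd and $\beta\in(1/3,1)$. Put $\kappa=(1+\beta)/(1-\beta)$ and $m=\sum_{l=0}^L\beta^l$. Then
\begin{equation}\label{eq-sevo-lb}
\RR(\hat\psi)\ \ge\ \frac14+\frac{\kappa-2}{8m}\ \ge\ \frac{\kappa}{8(L+1)} .
\end{equation}
Ratios arbitrarily close to the middle expression also occur without weight decay, for least-squares losses on the three-node path, when both runs start at zero and $0<\eta\le1$.
\end{theorem}

\subsection{The Optimal $L$-hop Transformation}\label{sec-opt}

How much of \eqref{eq-sevo-lb} is caused by locality, and how much by the Neumann series? Given $L\ge1$ and $\kappa>1$, consider the following equations in the unknowns $\rho>1$ and $b>1$:
\begin{gather}
\kappa=b+\sqrt{(1-1/\rho)(b^2-1)},\label{eq-kappa}\\
\int_{-1}^{1}\frac{dz}{\sqrt{W(z)}}=2(L+1)\int_b^\infty\frac{dz}{\sqrt{W(z)}},
\qquad W(z)=(z-1)(z-b)(z^2+\rho-1).\label{eq-degree}
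\end{gather}

\begin{theorem}\label{thm-main}
Equations \eqref{eq-kappa}--\eqref{eq-degree} have exactly one solution $(\rho,b)$. Write $\rho_L(\kappa)$ for its first coordinate.
\begin{itemize}
\item[(i)] Every $L$-hop transformation with $\KK(\psi)\ge\kappa$ has $\RR(\psi)\ge\rho_L(\kappa)$.
\item[(ii)] If $L$ is odd, there is a polynomial filter $\psi_{opt}$ of degree $L$ with $\KK(\psi_{opt})=\kappa$ and $\RR(\psi_{opt})=\rho_L(\kappa)$. Its eigenvalues lie in $[1/\kappa,1]$ on every graph, and $1/\kappa$ is attained on every bipartite graph. In particular, it is structure-aware and direction-aware.
\end{itemize}
\end{theorem}

For odd $L$, therefore, neither nonlinearity nor knowledge of the graph improves the worst case. The filter is
\[
\psi_{opt}(\G)=q\Big(\I+\frac{b-1}{2}\lap\Big)\G ,
\]
where the polynomial $q$ is given by theta functions in \eqref{eq-Phi}--\eqref{eq-q}. The optimum also has an elementary description up to constants.

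\begin{theorem}\label{thm-size}
For all $L\ge1$ and $\kappa\ge3$,
\begin{equation}\label{eq-coth}
\coth^2\frac{4.3\,(L+1)}{\sqrt\kappa}\ \le\ \rho_L(\kappa)\ \le\ \coth^2\frac{0.8\,(L+1)}{\sqrt\kappa}.
\end{equation}
Moreover, $\rho_L(\kappa)=(1+o(1))\,\kappa/(4(L+1)^2)$ as $\kappa/(L+1)^2\to\infty$.
\end{theorem}

This has two consequences.
\textbf{1)} For $\kappa\ge3$ and $0<\varepsilon\le1/2$, the least number of hops that allows attenuation $\kappa$ and ratio $1+\varepsilon$ is $\Theta(\sqrt\kappa\log(1/\varepsilon))$.
\textbf{2)} An $L$-hop transformation that sends even one nonzero variation to zero has an infinite roughness ratio. The uniform average $\frac14\sum_{l=0}^3\adj^l$ is an example.

\section{Comparison with SEvo}

\begin{table}[h]
\centering
\caption{Two filters with the same odd $L$ and the same attenuation $\kappa=(1+\beta)/(1-\beta)\ge3$. The value $3.9$ is a numerical solution of \eqref{eq-kappa}--\eqref{eq-degree}. The other entries follow from the theorems.}
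\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & $\RR$ as $\beta\to1$ & Hops for $\RR\le3/2$ & $\RR$ at $L=3$, $\beta=0.99$\\
\midrule
SEvo $\hat\psi$ & $\ge\kappa/(8(L+1))$ & $\ge\kappa/12-1$ & $>6.4$\\
Optimal $\psi_{opt}$ & $\sim\kappa/(4(L+1)^2)$ & $\Theta(\sqrt\kappa)$ & $\approx3.9$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Smoothness.}
Table~\ref{tab} shows how far SEvo can be improved. As $\beta\to1$, changing its coefficients reduces the ratio by a factor of at least $(L+1)/2-o(1)$. No $L$-hop transformation of the same strength does better than $\psi_{opt}$. The last column uses the default hyperparameters of~\cite{xu}.

\textbf{Cost and convergence.}
Both filters need $L$ sparse matrix products per step. Suppose that $\nabla\loss$ is $C$-Lipschitz, $\eta=1/C$ and $\lambda=0$. A filter with eigenvalues in $[1/\kappa,1]$ then decreases $\loss$ by at least $\|\nabla\loss\|^2/(2C\kappa)$ per step, by the descent lemma. Hence the bound $\mathcal O(C/((1-\beta)T))$ of~\cite[Theorem 2]{xu} on the least squared gradient norm also holds for $\psi_{opt}$.

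\textbf{Shape of the filter.}
For fixed odd $L$ and $\beta\to1$, the optimal filter tends to the Fej\'er polynomial (Remark~\ref{rem-fejer}). For $L=3$ this limit is $\frac12(\adj^2+\adj^3)$, while SEvo tends to $\frac14(\I+\adj+\adj^2+\adj^3)$.

\section{Related Work}

\textbf{Smoothed updates.}
The closest work is SEvo~\cite{xu}. Our results do not contradict its theorems, which concern single updates and stationarity. The resolvent comes from graph regularization~\cite{zhou}. Osher et al.~\cite{osher} apply a Laplacian resolvent to gradients, and Meng et al.~\cite{meng} average optimizer updates over neighboring layers of a network. It is known that a fixed preconditioner changes the norm that is minimized implicitly~\cite{gunasekar} or penalized by decoupled weight decay~\cite{loshchilov}, and that spectral graph kernels correspond to regularizers~\cite{smola}. The ``if'' part of Theorem~\ref{thm-rigid} is an instance of these facts. We know of no earlier converse, and of no bound on the roughness ratio of local transformations.

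\textbf{Optimal local averages.}
Kravitz and Steinerberger~\cite{kravitz} found kernels of a given radius that minimize the roughness of one averaged signal. Richardson~\cite{richardson} and Gait\'an et al.~\cite{gaitan} settled further cases, the latter with Zolotarev polynomials. These results concern one application of a linear filter. Ours concerns the limit of a training loop and allows nonlinear maps. The Fej\'er extremizer of~\cite{kravitz} appears as the limit $\kappa\to\infty$ of our family. The order $\sqrt\kappa$ is familiar from Chebyshev iteration for linear systems~\cite{saad}, but our lower bound does not assume that $\psi$ approximates a resolvent.

\textbf{Proof techniques.}
We adapt three classical ideas. Obtaining a common multiplier from non-interacting copies is the idea behind the lossless S-procedure of Megretski and Treil~\cite{megretski}. The optimality of linear local rules for Gaussian inputs and quadratic costs goes back to Radner~\cite{radner}. The use of theta functions to build equioscillating polynomials is due to Zolotarev and Akhiezer~\cite{akhiezer}.

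\section{Conclusion and Future Work}

For gradient descent with decoupled weight decay on convex losses, the one-step smoothness guarantee of SEvo does not pass to the trained embedding. Every $L$-hop transformation of attenuation $\kappa$ loses a factor of at least $\rho_L(\kappa)$ in the worst case, and for odd $L$ a polynomial filter loses no more. Two questions remain. One is the optimal ratio under adaptive optimizers. The other is whether $\psi_{opt}$ improves recommendation accuracy, which we have not tested.

\appendix

\section{Proofs}\label{sec-proofs}

For $\rho\in[1,\infty)$ we write $\delta=\rho-1$ and $\gamma=\sqrt{1-1/\rho}\in[0,1)$.

\subsection{Proof of Theorem~\ref{thm-rigid}}

We first remove the loss function from the definition of $\RR$.

\begin{lemma}\label{lem-ball}
$\RR(\psi)\le\rho$ if and only if, for all graphs and all $\G,\X$, with $\Y=\psi(\G)$,
\begin{equation}\label{eq-ball}
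\langle\G-\X,\Y-\X\rangle\le0\quad\Longrightarrow\quad\J(\Y)\le\rho\,\J(\X).
\end{equation}
\end{lemma}

\begin{proof}
The premise of \eqref{eq-ball} says that $\X$ lies in the closed ball with diameter $[\G,\Y]$.

Assume \eqref{eq-ball}, and let $\E_t\to\E_\infty$ in \eqref{eq-train}. Then $\G_t:=-\nabla\loss(\E_t)$ tends to $\G_\infty:=-\nabla\loss(\E_\infty)$. By \eqref{eq-train}, $\psi(\G_t)$ tends to $\Y_\infty:=\lambda\E_\infty$. Put $\X=\lambda\E^{\mathrm{nor}}=-\nabla\loss(\E^{\mathrm{nor}})$. Monotonicity of $\nabla\loss$ gives $\langle\G_\infty-\X,\Y_\infty-\X\rangle\le0$. Hence $\X$ is a limit of points $\X_t$ in the balls with diameters $[\G_t,\psi(\G_t)]$. Passing to the limit in $\J(\psi(\G_t))\le\rho\J(\X_t)$ gives $\J(\E_\infty)\le\rho\J(\E^{\mathrm{nor}})$.

Conversely, suppose that $\G,\Y,\X$ violate \eqref{eq-ball}. Then $\G\ne\Y$, since otherwise $\X=\Y$. Moving $\X$ slightly toward the center of the ball, we may assume that the premise is strict.

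Add to the graph a new component carrying a signal $\mathbf U$ with $\|\mathbf U\|=1$ and $\J(\mathbf U)=0$. Extend $\G$ and $\Y$ by $M\mathbf U$, and extend $\X$ by $(M-\varepsilon)\mathbf U$. By Definition~\ref{def-psi} we still have $\Y=\psi(\G)$, and the energies are unchanged. With $\N=\G-\X$, the extension adds $\varepsilon^2$ to $\langle\N,\Y-\X\rangle$ and $\varepsilon(M-\varepsilon)$ to $\langle\N,\X\rangle$. Choosing $\varepsilon>0$ small and then $M$ large, we obtain
\begin{equation}\label{eq-strict}
\langle\N,\X\rangle>c:=\max\{0,\langle\N,\Y\rangle\}.
\end{equation}
Consider the admissible loss
\begin{equation}\label{eq-loss}
\loss(\E)=-\langle\G,\E\rangle+\frac{(\langle\N,\E\rangle-c)_+^2}{2(\langle\N,\X\rangle-c)}+\big(\|\E\|-\|\X\|-\|\Y\|\big)_+^2
\end{equation}
and take $\lambda=1$. We have $\nabla\loss(\X)=-\G+\N=-\X$, so $\E^{\mathrm{nor}}=\X$. On the segment $[\mathbf 0,\Y]$ the gradient is $-\G$. Thus $\E_t=(1-(1-\eta)^t)\Y\to\Y$ for every $\eta\in(0,1]$, and $\RR(\psi)>\rho$.
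\end{proof}

For $a\ge0$, put $\Z=\I+a\lap$ and define the quadratic form
\[
Q_a(\G,\Y)=\big\langle\G-\Z\Y,\,(\Z+\I)^{-1}(\G-\Z\Y)\big\rangle-\gamma^2\big\langle\Y,(\Z-\I)\Y\big\rangle .
\]

\begin{lemma}\label{lem-cert}
A non-collapsing transformation has $\RR(\psi)\le\rho$ if and only if there is one $a\ge0$ such that $Q_a(\G,\psi(\G))\le0$ for all graphs and all $\G$.
\end{lemma}

\begin{proof}
For a graph, signals $\G,\X$ and $\Y=\psi(\G)$, set
\[
u=2\langle\G-\X,\Y-\X\rangle,\qquad v=\J(\X)-\J(\Y)/\rho .
\]
We claim that
\begin{equation}\label{eq-min}
\min_{\X}\,(u+av)=-Q_a(\G,\Y).
\end{equation}
Diagonalize $\Z$. A coordinate with eigenvalue $z$ contributes $(z+1)x^2-2(g+y)x+2gy-(z-1)y^2/\rho$ to $u+av$. Its minimum over $x$ is
\[
2gy-\frac{(g+y)^2}{z+1}-\frac{z-1}{\rho}y^2=-\frac{(g-zy)^2}{z+1}+\gamma^2(z-1)y^2,
\]
which proves \eqref{eq-min}.

Suppose that $Q_a(\G,\psi(\G))\le0$ always. If $a=0$, then $\psi$ is the identity. If $a>0$, then $u\le0$ implies $v\ge0$. In both cases \eqref{eq-ball} holds.

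Conversely, suppose that $\RR(\psi)\le\rho$. Let $\mathcal S\subset\mathbb R^2$ be the set of all pairs $(u,v)$, over all graphs and all $\G,\X$. By Lemma~\ref{lem-ball}, it misses the open quadrant $\{u<0,\ v<0\}$. Taking disjoint unions shows that $\mathcal S$ is closed under addition. Hence positive rational combinations of its points miss the quadrant. As the quadrant is open, so does the convex cone generated by $\mathcal S$.

Separation gives $\tau_1,\tau_2\ge0$, not both zero, with $\tau_1u+\tau_2v\ge0$ on $\mathcal S$. If $\tau_1=0$, the choice $\X=\mathbf 0$ shows that $\psi$ is collapsing. So $\tau_1>0$, and $a=\tau_2/\tau_1$ works by \eqref{eq-min}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-rigid}]
For $\rho=1$ we have $\gamma=0$, so $Q_a(\G,\Y)\le0$ means $\G=(\I+a\lap)\Y$. Apply Lemma~\ref{lem-cert} with $a=\beta/(1-\beta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-sevo}}

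It suffices to use one embedding column and keep the others zero. On the three-node path, $\lap$ has the orthonormal eigenvectors
\[
\bu_0=\tfrac12(1,\sqrt2,1)^T,\qquad \bu_1=\tfrac1{\sqrt2}(1,0,-1)^T,\qquad \bu_2=\tfrac12(1,-\sqrt2,1)^T,
\]
with eigenvalues $0,1,2$. Since $L$ is odd, the matrix $\bP$ of $\hat\psi$ has the corresponding eigenvalues $1,\,1/m,\,1/\kappa$. Choose $\sigma,\tau>0$ with $\sigma^2+m\tau^2=\kappa-2$, and put
\[
\bv=\sigma\bu_0-\tau\bu_1+\bu_2,\qquad
\x=-\tfrac2\sigma\bu_0+2\bu_2,\qquad
\y=\x-\bv=-\big(\sigma+\tfrac2\sigma\big)\bu_0+\tau\bu_1+\bu_2 .
\]
Then
\[
\langle\x,\bv\rangle=0,\qquad
\langle\bP^{-1}\y,\bv\rangle=-\sigma^2-2-m\tau^2+\kappa=0,\qquad
\frac{\J(\y)}{\J(\x)}=\frac{\tau^2+2}{8}.
\]
Thus $\langle\bP^{-1}\y-\x,\y-\x\rangle=0$, and Lemma~\ref{lem-ball} gives $\RR(\hat\psi)\ge(\tau^2+2)/8$. Letting $\sigma\to0$ proves the first inequality of \eqref{eq-sevo-lb}. The second follows from $1\le m\le L+1$.

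Now let $\lambda=0$, and let $\loss$ be half the squared distance to the line $\x+\mathbb R\bv$. In the variable $\bP^{-1/2}\E$, the iteration is gradient descent on a convex quadratic with Hessian norm at most one. For $0<\eta\le1$ it therefore converges to a point of the line. Every gradient is orthogonal to $\bv$, so $\langle\bP^{-1}\E_t,\bv\rangle=0$ for all $t$. The only point of the line with this property is $\y$. The same argument with $\bP=\I$ shows that normal training converges to $\x$. \qed

\subsection{Proof of Theorem~\ref{thm-main}}

Call a real polynomial $q$ \emph{$(\rho,b)$-feasible} if
\begin{equation}\label{eq-feas}
(1-zq(z))^2\le\gamma^2(z^2-1)q(z)^2\qquad\text{for all }z\in[1,b].
\end{equation}
Solving this quadratic inequality gives the equivalent condition
\[
q_-(z)\le q(z)\le q_+(z),\qquad q_\pm(z):=\frac{1}{z\mp\gamma\sqrt{z^2-1}} .
\]
In particular $q(1)=1$. The first step reduces arbitrary local maps to polynomials.

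\begin{proposition}\label{prop-reduce}
Let $\psi$ be $L$-hop with $\RR(\psi)\le\rho$. Then there is $b\ge1$ such that $\KK(\psi)\le b+\gamma\sqrt{b^2-1}$ and some polynomial of degree at most $L$ is $(\rho,b)$-feasible.
\end{proposition}

\begin{proof}
\textbf{Attenuation.}
On the cycle with $4L+2$ nodes and unit weights, let $\G$ have all-one rows on an arc of $2L+1$ nodes and zero rows elsewhere. By locality and Definition~\ref{def-psi}(b), $\psi(\G)$ agrees with $\G$ at the centers of both arcs. So $\psi$ is not collapsing.

Take $a$ from Lemma~\ref{lem-cert} and put $b=1+2a$. The spectrum of $\Z$ lies in $[1,b]$. Hence $Q_a(\G,\Y)\le0$ implies $\|\G-\Z\Y\|^2\le\gamma^2(b+1)(b-1)\|\Y\|^2$, and
\[
\|\G\|\le\big(b+\gamma\sqrt{b^2-1}\big)\|\Y\| .
\]
If $a=0$, the polynomial $1$ is feasible. Assume from now on that $a>0$.

\textbf{Linearization.}
Work on the cycle with $n>2L$ nodes and unit weights. Let $z_k$ be the distinct eigenvalues of $\Z$, of which there are at least $L+1$, and let $\Pi_k$ be the spectral projections. For polynomials $q$ of degree at most $L$, define
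\[
f_k(q)=\frac{(1-z_kq(z_k))^2-\gamma^2(z_k^2-1)q(z_k)^2}{z_k+1}.
\]
Since $z^2-\gamma^2(z^2-1)>0$, each $f_k$ is convex, $\max_kf_k$ is coercive, and $Q_a(\mathbf 0,\cdot)$ is positive definite.

Fix weights $w_k\ge0$. Let $\g$ be a centered Gaussian vector with covariance $\sum_kw_k\Pi_k/\operatorname{rank}\Pi_k$. Let $\y$ be the first column of $\psi([\g,\mathbf 0,\dots,\mathbf 0])$. The form $Q_a$ is a sum over columns, and the other columns contribute nonnegative terms. So $Q_a(\g,\y)\le0$. This also gives $\|\y\|=\mathcal O(\|\g\|)$, so $\y$ is square integrable.

For each $i$, project $y_i$ in mean square onto the span of $\{g_j:\operatorname{dist}(i,j)\le L\}$. This writes $\y=\bP\g+\mathbf r$, where $P_{ij}=0$ for $\operatorname{dist}(i,j)>L$. By locality, $r_i$ is a function of these $g_j$, and it is orthogonal to them. Every other coordinate of $\g$ is a linear combination of them plus an independent centered Gaussian. Therefore $\mathbb E[\mathbf r\g^T]=\mathbf 0$, and
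\[
0\ge\mathbb E\,Q_a(\g,\y)=\mathbb E\,Q_a(\g,\bP\g)+\mathbb E\,Q_a(\mathbf 0,\mathbf r)\ge\mathbb E\,Q_a(\g,\bP\g).
\]

The last expression is convex in $\bP$ and invariant under conjugation by rotations and reflections of the cycle. We may thus replace $\bP$ by its average over these symmetries. The average has the form $\sum_{|l|\le L}c_{|l|}\mathbf S^l$, where $\mathbf S$ is the cyclic shift. It is a polynomial of degree at most $L$ in $\adj=(\mathbf S+\mathbf S^{-1})/2$. Since $a>0$, it equals $q(\Z)$ with $\deg q\le L$. For this $q$,
\begin{equation}\label{eq-weights}
\sum_kw_kf_k(q)=\mathbb E\,Q_a(\g,q(\Z)\g)\le0 .
\end{equation}

\textbf{Removing the weights.}
Consider the set of vectors $(v_k)$ for which some $q$ satisfies $f_k(q)\le v_k$ for all $k$. It is convex, and it is closed by coercivity. If it omitted the origin, strict separation would give weights $w_k\ge0$ with $\inf_q\sum_kw_kf_k(q)>0$. This contradicts \eqref{eq-weights}.

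So $\{q:\max_kf_k(q)\le0\}$ is nonempty and compact for each $n>2L$. Along $n=2^j$ these sets are nested, and the eigenvalues $z_k$ become dense in $[1,b]$. Any polynomial in their intersection is $(\rho,b)$-feasible.
\end{proof}

We next construct the extremal polynomial. We use the classical inversion of an elliptic integral of the first kind; see~\cite{akhiezer}.

\begin{fact}\label{fact}
Let $W$ be a quartic with distinct roots and $W(1)=0$. The nonconstant analytic solution of $z'(u)^2=W(z(u))$, $z(0)=1$, is an even elliptic function of order two with simple poles. If $\Lambda$ is its period lattice, its critical points are the four points of $\frac12\Lambda/\Lambda$, and their images are the roots of $W$. Every even $\Lambda$-periodic meromorphic function is a rational function of $z$.
\end{fact}

\begin{proposition}\label{prop-construct}
Let $\rho,b>1$ satisfy \eqref{eq-degree}. There are a $(\rho,b)$-feasible polynomial $q$ of degree $L$ and points $1<t_0<\dots<t_L=b$ at which $q$ alternates between the two envelopes $q_+$ and $q_-$.
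\end{proposition}

\begin{proof}
\textbf{Uniformization.}
Put
\[
I_0=\int_{-1}^1\frac{dz}{\sqrt W},\qquad I_1=\int_b^\infty\frac{dz}{\sqrt W},\qquad
K=I_1+\int_{-\infty}^1\frac{dz}{\sqrt W},\qquad K'=\int_1^b\frac{dz}{\sqrt{-W}} .
\]
The function $z(u)$ of Fact~\ref{fact} is real on both axes. On the segment $[0,iK']$ it increases from $1$ to $b$. On $[0,K]$ it decreases from $1$, equals $-1$ at $I_0$, passes through a pole at $K-I_1$, and then decreases to $b$.

The values $1$ and $b$ are each taken at only one point modulo $\Lambda$. Hence the real periods are $2K\mathbb Z$, the imaginary periods are $2iK'\mathbb Z$, and $K+iK'\in\Lambda$. Since $\Lambda$ is closed under conjugation, it is contained in $K\mathbb Z+iK'\mathbb Z$. It is therefore generated by $2iK'$ and $K+iK'$.

Change the variable to $\zeta=e^{-\pi u/K'}$, and put
\[
\nu=-e^{-\pi K/K'},\qquad r=e^{-\pi I_1/K'},\qquad s=e^{-\pi I_0/K'} .
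\]
Then $r,s\in(|\nu|,1)$, and \eqref{eq-degree} says exactly that
\begin{equation}\label{eq-sr}
s=r^{2L+2}.
\end{equation}
The torus becomes $\mathbb C^*/\nu^{\mathbb Z}$, and evenness becomes invariance under $\zeta\mapsto1/\zeta$. The upper unit semicircle corresponds to $[1,b]$. The special points are
\[
\begin{array}{c|ccccc}
\zeta&1&-1&\pm\sqrt\nu&s^{\pm1}&-r^{\pm1}\\\hline
z&1&b&\text{the roots of }z^2+\delta&-1&\infty
\end{array}
\]

\textbf{A theta quotient.}
Let $\vartheta(\zeta)=\prod_{k\ge0}(1-\nu^k\zeta)(1-\nu^{k+1}/\zeta)$. Its zeros are simple and form the set $\nu^{\mathbb Z}$, and $\vartheta(\nu\zeta)=-\vartheta(\zeta)/\zeta$. For real $c$ with $|\nu|<|c|<1$, define
\[
B_c(\zeta)=\zeta\,\frac{\vartheta(c/\zeta)}{\vartheta(c\zeta)} .
\]
It has simple zeros on $c\nu^{\mathbb Z}$ and simple poles on $c^{-1}\nu^{\mathbb Z}$. These sets are disjoint, because $\nu<0$ and $\nu^2<c^2<1$. The definition and the functional equation give
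\[
B_c(1/\zeta)=1/B_c(\zeta),\qquad B_c(\nu\zeta)=c^2B_c(\zeta),\qquad B_c(\pm1)=\pm1,\qquad B_c(\pm\sqrt\nu)=-c .
\]
On the unit circle $|B_c|=1$. There, each factor of $\vartheta(c\zeta^{\pm1})$ has positive real part, and it is positive at $\zeta=\pm1$. So the argument of $B_c$ changes by exactly $\pi$ along the upper semicircle. Set
\begin{equation}\label{eq-Phi}
\Phi=\frac{B_{-r}^{\,2L+2}}{B_s},\qquad F=\frac{2-\Phi-\Phi^{-1}}{4}=-\frac{(\Phi-1)^2}{4\Phi}.
\end{equation}
By \eqref{eq-sr}, $\Phi(\nu\zeta)=\Phi(\zeta)$ and $\Phi(\pm\sqrt\nu)=-1$. Also $\Phi(1)=1$ and $\Phi(-1)=-1$.

\textbf{The polynomial.}
The function $F$ is invariant under $\zeta\mapsto\nu\zeta$ and $\zeta\mapsto1/\zeta$, so it is a rational function of $z$. It has the following properties.
\begin{itemize}
\item Its only poles are one of order $2L+2$ at $\infty$ and a simple one at $-1$.
\item It equals $1$ at $b$ and at $\pm i\sqrt\delta$.
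\item On $[1,b]$ we have $\Phi=e^{2i\varphi}$ and $F=\sin^2\varphi$. Here $\varphi$ is real and continuous, analytic on $(1,b)$, with $\varphi(1)=0$ and $\varphi(b)=(2L+1)\pi/2$.
\end{itemize}
Thus $(z^2-1)F$ is a polynomial of degree $2L+4$ that is nonzero at $-1$ and nonnegative on $[1,b]$. At each of its zeros other than $1$, the variable $z$ is a local coordinate on the torus, so the zero has even order by \eqref{eq-Phi}. Since the degree is even, the zero at $1$ has even order too. Hence there is a real polynomial $H$ of degree $L+2$ with
\begin{equation}\label{eq-H}
H^2=\gamma^2(z^2-1)F .
\end{equation}
We have $H(i\sqrt\delta)^2=-\gamma^2\rho=-\delta$. Choose the sign of $H$ so that $H(i\sqrt\delta)=i\sqrt\delta$. Then
\begin{equation}\label{eq-q}
q(z)=\frac{\rho\,(z-H(z))}{z^2+\delta}
\end{equation}
is a real polynomial of degree $L$.

Since $z^2-\gamma^2(z^2-1)=(z^2+\delta)/\rho$, the envelopes can be written as
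\[
q_\pm(z)=\frac{\rho\,\big(z\pm\gamma\sqrt{z^2-1}\big)}{z^2+\delta}.
\]
By \eqref{eq-H} and analyticity, $H=\pm\gamma\sqrt{z^2-1}\,\sin\varphi$ on $[1,b]$ with one fixed sign. So $q$ is feasible. For $j<L$, let $t_j$ be the first point at which $\varphi=(2j+1)\pi/2$, and let $t_L=b$. Then $\sin\varphi(t_j)=(-1)^j$, which gives the alternation.
\end{proof}

\begin{lemma}\label{lem-props}
The polynomial $q$ of Proposition~\ref{prop-construct} has the following properties.
\begin{itemize}
\item[(a)] No polynomial of degree at most $L$ is $(\rho',b')$-feasible with $1\le\rho'<\rho$ and $b'\ge b$.
\item[(b)] If $L$ is odd, then $q(b)=q_-(b)$.
\item[(c)] $q_-(b)\le q\le1$ on $[1,b]$, and $b\ge2\rho-1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Such a polynomial $\tilde q$ would also be $(\rho,b)$-feasible. Then $h=(\tilde q-q)/(z-1)$ is a polynomial of degree at most $L-1$ whose signs alternate weakly at $t_0,\dots,t_L$. Its $L$-th divided difference $\sum_jh(t_j)/\prod_{k\ne j}(t_j-t_k)$ vanishes, and all the terms have the same weak sign. So every $h(t_j)$ is zero and $\tilde q=q$. But $q$ gives equality in \eqref{eq-feas} at $b$, with $q(b)>0$. It is therefore infeasible for $\rho'<\rho$.

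(b) The polynomial $e=1-zq$ has degree $L+1$, with $e(0)=1$ and $e(1)=0$. For $z>1$, it is negative where $q=q_+$ and positive where $q=q_-$. So it has a root $\xi_j$ in each interval $(t_{j-1},t_j)$, and
\begin{equation}\label{eq-e}
e(z)=(1-z)\prod_{j=1}^L(1-z/\xi_j).
\end{equation}
Hence $e(t_0)<0$. It follows that $q(t_j)=q_+(t_j)$ for even $j$ and $q(t_j)=q_-(t_j)$ for odd $j$.

(c) The lower bound holds because $q_-$ is decreasing. On $[1,t_0]$ the product in \eqref{eq-e} lies in $[0,1]$. So $e\ge1-z$ there, which means $q\le1$. In particular $q_+(t_0)\le1$. For $z>1$, the inequality $q_+(z)\le1$ is equivalent to $z-1\ge\gamma^2(z+1)$, that is, to $z\ge2\rho-1$. Thus $b\ge t_0\ge2\rho-1$, and $q\le q_+\le1$ on $[t_0,b]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\textbf{Existence.}
For fixed $\kappa$, equation \eqref{eq-kappa} defines a continuous function $b(\rho)$ on $[1,\infty)$. It decreases from $\kappa$ to the limit $(\kappa+1/\kappa)/2>1$. As $\rho\to1$, we have $I_0\to\infty$ while $I_1$ stays bounded. As $\rho\to\infty$, the quantity $\sqrt\delta\,I_0$ stays bounded, while $\sqrt\delta\,I_1\to\infty$ by Fatou's lemma. So the continuous function $I_0/I_1$ takes the value $2(L+1)$.

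\textbf{Uniqueness.}
Suppose that $(\rho',b')$ and $(\rho,b)$ are solutions with $\rho'<\rho$. Then $b'>b$. Proposition~\ref{prop-construct} gives a $(\rho',b')$-feasible polynomial of degree $L$, contrary to Lemma~\ref{lem-props}(a).

\textbf{Part (i).}
Suppose that $\KK(\psi)\ge\kappa$ and $\rho':=\RR(\psi)<\rho$. Proposition~\ref{prop-reduce} gives a $(\rho',b')$-feasible polynomial of degree at most $L$, and its bound on $\KK(\psi)$ forces $b'\ge b(\rho')>b$. This again contradicts Lemma~\ref{lem-props}(a).

\textbf{Part (ii).}
Let $a=(b-1)/2$ and $\psi_{opt}=q(\I+a\lap)$. By \eqref{eq-feas}, every spectral coordinate contributes a nonpositive term to $Q_a(\G,\psi_{opt}(\G))$. Lemma~\ref{lem-cert} gives $\RR(\psi_{opt})\le\rho$. Equation \eqref{eq-kappa} says that $q_-(b)=1/\kappa$. By Lemma~\ref{lem-props}(b,c), the eigenvalues of $\psi_{opt}$ lie in $[1/\kappa,1]$, and the eigenvalue $2$ of $\lap$ is mapped to $1/\kappa$. So $\KK(\psi_{opt})=\kappa$, and part (i) gives $\RR(\psi_{opt})=\rho$. Finally, a filter with eigenvalues in $(0,1]$ that commutes with $\lap$ is structure-aware and direction-aware.
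\end{proof}

\subsection{Proof of Theorem~\ref{thm-size}}

Let $(\rho,b)$ solve \eqref{eq-kappa}--\eqref{eq-degree}, so that $(\kappa+1/\kappa)/2\le b\le\kappa$. Put
\[
x=\int_0^1\frac{dz}{\sqrt{z^2+\delta}}=\arsinh(\delta^{-1/2}),\qquad\text{so that}\qquad\rho=\coth^2x .
\]
We first show that
\begin{equation}\label{eq-I}
\frac{2x}{\sqrt b}\le I_0\le\frac{2\sqrt2\,x}{\sqrt{b-1}},\qquad\quad \frac2b\le I_1\le\frac{2}{\sqrt{b(b-1)}} .
\end{equation}

The function $((1-z)(b-z))^{-1/2}$ is convex on $(-1,1)$. Pairing $z$ with $-z$ gives the lower bound on $I_0$. For the upper bound, use $b-z\ge b-1$ and pair again. On $(0,1)$, the function $(1-z)^{-1/2}+(1+z)^{-1/2}$ increases and has integral $2\sqrt2$, while $(z^2+\delta)^{-1/2}$ decreases. Chebyshev's integral inequality gives the bound.

By Lemma~\ref{lem-props}(c) we have $\delta\le b$. So for $z\ge b$,
\[
(1-1/b)\,z^3\le(z-1)(z^2+\delta)\le z^3 .
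\]
Together with $\int_b^\infty z^{-3/2}(z-b)^{-1/2}dz=2/b$, this gives both bounds on $I_1$.

Substituting \eqref{eq-I} into $I_0=2(L+1)I_1$ yields
\[
\frac{\sqrt{2(b-1)}}{b}\ \le\ \frac{x}{L+1}\ \le\ \frac{2}{\sqrt{b-1}} .
\]
For $\kappa\ge3$ we have $5/3\le b\le\kappa$, so the left side is at least $\sqrt{4/(5\kappa)}>0.8/\sqrt\kappa$. Also $b-1\ge(\kappa-1)^2/(2\kappa)\ge2\kappa/9$, so the right side is at most $\sqrt{18/\kappa}<4.3/\sqrt\kappa$. This proves \eqref{eq-coth}.

If $\kappa/(L+1)^2\to\infty$, then $\rho\to\infty$ by \eqref{eq-coth}, and $b\sim\kappa/2$ by \eqref{eq-kappa}. Directly from its definition, $I_0\sim2\sqrt2/\sqrt{b\rho}$, and \eqref{eq-I} gives $I_1\sim2/b$. Therefore
\[
\rho\sim\frac{b}{2(L+1)^2}\sim\frac{\kappa}{4(L+1)^2}. 
\]
This completes the proof. \qed

\begin{remark}\label{rem-fejer}
Fix an odd $L$, and write $\psi_{opt}=p(\lap)$ with $p(\mu)=q(1+a\mu)$. On $[0,2]$ we have $0<p\le1$ and $a\mu p(\mu)\le1/(1-\gamma)\le2\rho$. As $\kappa\to\infty$, the ratio $\rho/a$ tends to $(L+1)^{-2}$. For any limit point $p_\infty$, the polynomial $1-(L+1)^2\mu p_\infty(\mu)$ is thus bounded by one in modulus on $[0,2]$, and it has slope $-(L+1)^2$ at zero. By the equality case of Markov's inequality, it is the Chebyshev polynomial $T_{L+1}(1-\mu)$. So $p$ tends to the Fej\'er polynomial $(1-T_{L+1}(1-\mu))/((L+1)^2\mu)$.
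\end{remark}

\section{Limitations}

\textbf{Worst-case nature.}
The results do not say that SEvo increases roughness on typical data, and the experiments in~\cite{xu} show a decrease. The hard instances for general nonlinear transformations use disconnected graphs. For even $L$, we show only that the best ratio of a polynomial filter with attenuation $\kappa$ lies between $\rho_L(\kappa)$ and $\rho_{L-1}(\kappa)$.

\textbf{Memory.}
The lower bound concerns transformations of the current variation. It does not cover methods that keep an auxiliary state or read the embedding itself, such as adding $\J$ to the loss.

\textbf{Other losses and optimizers.}
The lower bounds persist for any larger class of losses, but the upper bound uses convexity and is not claimed for AdamW. For linear $\psi$, the lower bounds also hold at stationary points of full-batch AdamW. These are the solutions of $\lambda\E=\psi(\omega(-\nabla\loss(\E)))$, where $\omega(x)=x/\sqrt{x^2+\epsilon}$ acts entrywise. To see this, replace $(\G,\N,\X,\Y)$ in \eqref{eq-strict}--\eqref{eq-loss} by
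\[
\big(\omega^{-1}(t\G),\ \ \omega^{-1}(t\G)-\omega^{-1}(t\X),\ \ t\X,\ \ t\Y\big).
\]
Since $\omega^{-1}(tx)/t\to\sqrt\epsilon\,x$, inequality \eqref{eq-strict} still holds for small $t>0$. With $\lambda=1$, the points $t\Y$ and $t\X$ are then stationary with and without $\psi$, respectively. We do not prove that AdamW converges to them.

\end{document}
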